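# Accelerated Speculative Sampling When the Sample Is a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Speculative Sampling (ASpS) improves on Speculative Sampling (SpS) by letting later draft tokens decide whether earlier ones are kept. When the output branches, one prefix has several futures, and their decisions conflict. We determine how much of the improvement survives. For every output tree and every pair of target and reference models, consulting only the heaviest branch at each fork gives an expected delay within a factor 12 of the optimum. The optimum ranges over all exact decoders with one draft token per node and call, including those that verify all branches jointly, keep memory, and know both models completely. For balanced $B$-way forks, the worst-case factor is $1+\Theta(\sqrt{\log B/B})$. The proof shows that one rejection above $n$ branches can replace only $O(\sqrt{n\log n})$ rejections inside them. As an application, for two $\varepsilon$-close token distributions and a binary fork every $b$ tokens, the optimal delay per token is $\Theta(\varepsilon/\sqrt b+\varepsilon^2)$, which interpolates between SpS and ASpS.

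## 1. Introduction

SpS (Leviathan et al., 2023; Chen et al., 2023) drafts tokens from a cheap reference model and checks them in one call to a target model. Hu & Huang (2024) placed this procedure in the framework of Tree Monte Carlo (TMC) and derived ASpS, which couples whole strings and accepts more tokens.

In TMC the space is a tree, but each sample is a path. We ask what happens when the sample is itself a tree, as with rollouts that share prefixes or threads that fork from a common text (Yao et al., 2023; Liu et al., 2024). SpS extends immediately, because its decisions depend only on the past. ASpS depends on the future, and there is no longer a single future. Can all branches obtain its improvement at once?

Section 2 recalls ASpS, and Section 3 shows the conflict in a small example. Section 4 defines the problem and develops a method for lower bounds. Section 5 gives an algorithm and proves that it is optimal up to a constant on every instance. Section 6 treats drafts of bounded depth and the time to finish the whole tree. All proofs are in Appendices A and B.

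Our contributions are the following:

- We characterize the optimal delay for every output tree and every pair of models, up to a factor 12. The upper bound comes from a simple algorithm, Heavy-Path ASpS. The main work is the lower bound.
- For balanced $B$-way forks, we prove that joint verification can save a fraction $\Theta(\sqrt{\log B/B})$ of the delay, and no more.
- We quantify the price of branching. It is unbounded, so optimality results for a single path do not determine the answer.

## 2. Background

Consider a path with $h$ positions. Write $p_t$ and $q_t$ for the target and reference distributions at position $t$, given the preceding tokens. Let $P$ and $Q$ be the resulting laws on strings.

Along a string $x$, start from $w_0=1$. Call $t$ a *record* if $w_{t-1}p_t(x_t)>q_t(x_t)$, and set

$$
(w_t,\pi_t)=\begin{cases}\left(1,\;1-\dfrac{q_t(x_t)}{w_{t-1}p_t(x_t)}\right)&\text{at a record},\\[3mm]\left(\dfrac{w_{t-1}p_t(x_t)}{q_t(x_t)},\;0\right)&\text{otherwise},\end{cases}\tag{1}
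$$

where $0/0=0$.

One ASpS step draws a draft from $Q$. Along the draft it computes $w_t$ and, for $t<h$,

$$r_t=\sum_a\big(w_tp_{t+1}(a)-q_{t+1}(a)\big)_+.$$

It then flags the indices $0,\dots,h$ independently. An index with $w_t=1$ is always flagged. Otherwise the flag probability is $r_t/(r_t+1-w_t)$ for $t<h$, and $w_h$ for $t=h$. The draft is kept up to the last flagged index $t$. If $t<h$, a *correction* is appended, drawn in proportion to $(w_tp_{t+1}-q_{t+1})_+$. This is the rule of Hu & Huang (2024), written in the block verification form of Sun et al. (2025).

Repeating the step on the remaining positions produces $X\sim P$. Given $X$, position $t$ is a correction with probability $\pi_t$ (Lemma A.1). SpS corresponds to resetting $w$ to 1 after every token. Thus ASpS gains whenever a weight below 1 is carried forward and prevents a later correction.

## 3. Preliminary

Take a root with two children. At the root, the reference always proposes $a$, while the target is uniform on $\{a,b\}$. At each child, the reference is uniform and the target always produces $a$.

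On either branch alone, ASpS keeps the root exactly when that child's draft is $a$. The root must be rejected half of the time anyway, and those rejections remove every bad draft of the child.

| Drafts of the children | $a,a$ | $a,b$ | $b,a$ | $b,b$ |
|---|---|---|---|---|
| Decision of branch 1 | keep | keep | reject | reject |
| Decision of branch 2 | keep | reject | keep | reject |

*Table 1. The two branches disagree about the root. Each column has probability 1/4.*

Requiring both votes keeps the root with probability $1/4$. Requiring either vote keeps it with probability $3/4$. Both rules are biased.

With $n$ children, a majority vote with fair tie-breaking is unbiased, but it removes only $\Theta(\sqrt n)$ more bad drafts than a blind decision does. We will show that a square-root limit of this kind holds for all models and all decoders.

## 4. Tree Monte Carlo for Branching Outputs

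### 4.1. Decoders and Delay

**Definition 4.1** (Skeleton and Models). A *skeleton* is a finite rooted tree. A *labeling* $x$ assigns to each node a token from a finite alphabet. The target and reference laws are

$$P(x)=\prod_v p_v(x_v\mid x_{<v}),\qquad Q(x)=\prod_v q_v(x_v\mid x_{<v}),$$

where $x_{<v}$ lists the tokens on the strict ancestors of $v$. The kernels are arbitrary and may have zeros.

**Definition 4.2** (Neighbor Decoder). A decoder maintains an ancestor-closed set of nodes with committed tokens, initially empty. In each *call*, the other nodes are drafted afresh from the reference kernels, giving a full labeling $Z$. The decoder then commits further nodes, with tokens of its choice, under one restriction: every strict ancestor of a newly committed node must be committed with its token in $Z$.

Its choices may depend on its entire history, on private randomness, and on all of $P$ and $Q$. The decoder is *exact* if it finishes almost surely and its output has law $P$.

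The restriction is the neighbor condition of Hu & Huang (2024), imposed on every branch: changing a token invalidates the target evaluations below it. On a path, any terminating composition of their neighbor sub-samplers is an exact decoder. Our class is larger, since individual calls need not be unbiased.

**Definition 4.3** (Delay and Weight). Fix a probability distribution $\mu$ on the nodes, for example the uniform distribution on the leaves. If node $u$ is committed in call $\tau(u)$, the *delay* of the decoder is

$$W=\mathbb E\sum_u\mu(u)\big(\tau(u)-1\big).$$

Let $W^*$ be its infimum over exact neighbor decoders. The *weight* $m(v)$ is the $\mu$-mass of the strict descendants of $v$.

A $\mu$-random node waits $1+W$ calls on average. The weights of the children of $v$ sum to at most $m(v)$.

**Definition 4.4** (Segment). A *segment* $C$ is a downward path in the skeleton. Its cost is $R(C)=\mathbb E_P\sum_{t\in C}\pi_t$, where (1) is started from $w_0=1$ at the top of $C$. A family of disjoint segments is *incomparable* if no node of one is an ancestor of a node of another.

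### 4.2. Potentials and the Square-Root Bound

**Definition 4.5** (Regrowth and Gain). To *regrow* a labeling $x$ at $v$ with token $a$, set the token at $v$ to $a$ and redraw all strict descendants from the reference kernels. Call the result $x'$. A function $\Phi$ on labelings has *gain at most $\gamma$ at $v$* if $\mathbb E\Phi(x')-\Phi(x)\le\gamma$ for all $x$ and $a$.

**Theorem 4.6.** *If $\Phi$ has gain at most $\gamma\,m(v)$ at every node $v$, where $\gamma>0$, then*

$$\mathbb E_P\Phi-\mathbb E_Q\Phi\le\gamma W^*.$$

The next theorem is the main technical result.

**Theorem 4.7** (Square-Root Bound). *Let $\mathcal C$ be an incomparable family of segments and let $n_0\ge25$ be an integer. There is a function $\Phi$ with*

$$\mathbb E_P\Phi-\mathbb E_Q\Phi\ge\Big(1-\frac1{n_0}\Big)\sum_{C\in\mathcal C}R(C)$$

*whose gain at $v$ is at most*

- *$1$, if $v$ belongs to a segment of $\mathcal C$;*
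- *$G(n)$, if $v$ lies strictly above exactly $n\ge1$ segments of $\mathcal C$;*
- *$0$, otherwise.*

*Here*

$$G(n)=\begin{cases}n+1/5&n\le n_0,\\ \sqrt{8n\ln n}+11/5&n>n_0.\end{cases}$$

Concentration alone does not prove this. A decoder may reject only on rare drafts for which nearly all $n$ branches are bad. Since the costs $R(C)$ can be arbitrarily small, such drafts cannot be ignored. We therefore truncate a sum of single-path potentials at the forks, and recenter it after each truncation. A monotonicity property of ASpS shows that this loses only a small *fraction* of each $R(C)$.

## 5. Heavy-Path ASpS

### 5.1. Construction

**Definition 5.1** (Heavy-Path ASpS). At each internal node, choose a child of maximum weight. The chosen edges partition the skeleton into *heavy paths*. In each call, visit these paths from the top down. If the first uncommitted node of a path has all its strict ancestors committed with their tokens in $Z$, run one ASpS step on the uncommitted part of that path.

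Let $W_{\mathrm{HP}}$ be the delay of this decoder. Define $\pi_v$ by running (1) along each heavy path, starting from $w_0=1$.

**Theorem 5.2.** *Heavy-Path ASpS is exact. Given its output, nodes are corrected independently with probabilities $\pi_v$, and $\tau(u)-1$ is the number of corrected strict ancestors of $u$. In particular,*

$$W_{\mathrm{HP}}=\sum_v m(v)\,\mathbb E_P\pi_v,$$

*and this is at most the delay of SpS.*

### 5.2. Optimality on Every Instance

For $s>0$, let $\mathcal C_s$ be the family of connected components of $\{v:s<m(v)\le2s\}$. A node in this set has at most one child in it, so each component is a segment. Weights do not increase downward, so the family is incomparable. Define

$$U=2\int_0^\infty\sum_{C\in\mathcal C_s}R(C)\,ds .$$

**Theorem 5.3** (Main Theorem). *For every skeleton and all $\mu$, $P$ and $Q$,*

$$\frac U{12}\le W^*\le W_{\mathrm{HP}}\le U.$$

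Up to a constant, looking ahead is therefore useful only until the weight of the remaining subtree has halved. For wide forks, the constant tends to 1 and we can determine the rate.

**Theorem 5.4** (Wide Forks). *Consider skeletons in which every node has $0$, $1$ or $B$ children. Let $\mu$ be the law of the leaf reached by repeatedly choosing a uniform child. As $B\to\infty$, the supremum of $W_{\mathrm{HP}}/W^*$ over these skeletons and all models with $W^*>0$ is*

$$1+\Theta\Big(\sqrt{\frac{\log B}{B}}\Big).$$

### 5.3. The Price of Branching

Let $C_u$ be the segment of strict ancestors of $u$, and put $\bar R=\sum_u\mu(u)R(C_u)$. This would be the delay if each branch could run ASpS alone. Let $H(\mu)$ be the entropy of $\mu$ in bits.

**Theorem 5.5.** $W_{\mathrm{HP}}\le2\bar R+\sqrt{2(1+H(\mu))\bar R}$.

To see that both terms are needed, build a skeleton from $k$ generations of runs, each run having $b$ nodes. Every run forks into two, except that runs in the last generation are followed by a single leaf. Put $D=kb$ and let $\mu$ be uniform on the leaves. At every node, take

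$$p=(\tfrac12+\varepsilon,\tfrac12-\varepsilon),\qquad q=(\tfrac12-\varepsilon,\tfrac12+\varepsilon),\qquad 0<\varepsilon\le\tfrac14.$$

**Corollary 5.6.** *The delays for this instance are as in Table 2, with absolute implied constants.*

| Method | Delay |
|---|---|
| SpS | $2\varepsilon D$ |
| Optimal decoder, and Heavy-Path ASpS | $\Theta(\varepsilon D/\sqrt b+\varepsilon^2D)$ |
| ASpS on one branch alone | $\Theta(\varepsilon\sqrt D+\varepsilon^2D)$ |

*Table 2. Delay with a binary fork every $b$ tokens.*

For $b=1$, no decoder improves on SpS by more than a constant factor, although a single long branch gains a factor $\Theta(1/\varepsilon)$. For $b\ge\varepsilon^{-2}$, the full improvement survives up to a constant. When $\varepsilon^2D\ge1$, the table also shows that Theorem 5.5 is tight up to a constant.

## 6. Implementation

**Algorithm 1** One call of Heavy-Path ASpS

```
Input: skeleton, heavy paths, committed tokens
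Z ← committed tokens, completed by a draft from the reference model
Evaluate the target at all uncommitted nodes of Z in one call
for each unfinished heavy path, from the top down, do
    v ← its first uncommitted node
    if all strict ancestors of v are committed with their tokens in Z then
        run one ASpS step on the draft from v to the end of the path
        commit the kept tokens and the correction, if any
    end if
end for
```

The algorithm uses the same model evaluations as SpS. Its arithmetic cost is linear in the number of drafted nodes times the vocabulary size.

In practice, drafts have bounded depth. Say that a decoder has *draft depth $d$* if each node it commits had at most $d$ uncommitted strict ancestors at the start of that call. Give the root depth 0, and call a node *terminal* if its depth is $d$ modulo $d+1$. Modify Algorithm 1 by removing the terminal nodes from the heavy paths and running ASpS on the remaining pieces. Terminal tokens are drawn directly from the target and treated as corrections.

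**Theorem 6.1.** *The modified algorithm is exact and has draft depth $d$. Its delay is at most 26 times that of any exact neighbor decoder with draft depth $d$.*

We can also bound the time until the last branch finishes.

**Theorem 6.2.** *Suppose the skeleton has depth $D$ and $M$ leaves, $\mu$ is uniform on the leaves, and $\chi^2(p_v\|q_v)\le\chi$ in every context. The expected total number of calls made by Algorithm 1 is at most*

$$2+2\log_2M+D\log_2(1+\chi).$$

## 7. Related Works

### 7.1. Differences from Single-Path Verification

The closest works are Hu & Huang (2024) and Sun et al. (2025), whose verification step we use unchanged. Sun et al. prove that it is optimal among valid single-path verifiers that carry no state between calls. Thomas et al. (2026) show that access to off-path probabilities does not improve its block efficiency. Yin et al. (2024) prove that SpS is optimal within a class of token-wise rejection methods. These results concern one output sequence. We claim no novelty for that case, and prove the single-path lemmas we need for completeness.

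### 7.2. Differences from Draft Trees

Multi-draft methods also evaluate a tree of tokens (Miao et al., 2023; Thomas et al., 2026; Weng et al., 2026). Their branches are alternatives, of which one is output. In our problem every branch is output, and the branches must be conditionally independent given their common prefix. We know of no earlier optimality result for this problem.

### 7.3. Sources of the Techniques

Heavy paths are due to Sleator & Tarjan (1983). Theorem 4.6 is a weak duality argument of the kind familiar from optimal transport. Lemma A.3 uses the last-exit decomposition from probabilistic potential theory (Chung, 1973). Replacing worst-case changes of a function by typical changes is a common theme in concentration inequalities; see Warnke (2016).

## 8. Conclusion

We determined, up to a constant on every instance, how much of the ASpS improvement survives branching. It suffices to consult the heaviest branch at each fork, and this becomes asymptotically optimal as balanced forks grow wide.

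The results count target calls, and we report no experiments. The constant 12 is not optimized. The model assumes a skeleton fixed in advance and that each node is served by its own draft, which excludes multi-draft reuse between branches with identical text. Skeletons chosen by the model, branches that merge, and instance-wise optimality for the time to finish the whole tree remain open.

## References

Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Chung, K. L. Probabilistic approach in potential theory to the equilibrium problem. *Annales de l'Institut Fourier*, 23(3), 1973.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd edition. Wiley, 1968.

Hu, Z. and Huang, H. Accelerated speculative sampling based on Tree Monte Carlo. *ICML*, PMLR 235:19216–19251, 2024.

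Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.

Liu, M., et al. APAR: LLMs can do auto-parallel auto-regressive decoding. arXiv:2401.06761, 2024.

Miao, X., et al. SpecInfer: Accelerating generative LLM serving with speculative inference and token tree verification. arXiv:2305.09781, 2023.

Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. *ICLR*, 2025. arXiv:2403.10444.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Warnke, L. On the method of typical bounded differences. *Combinatorics, Probability and Computing*, 25(2), 2016.

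Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

Yao, S., et al. Tree of thoughts: Deliberate problem solving with large language models. *NeurIPS*, 2023.

Yin, M., Chen, M., Huang, K., and Wang, M. A theoretical perspective for speculative decoding algorithm. *NeurIPS*, 2024. arXiv:2411.00841.

## A. Tree Monte Carlo for Branching Outputs

### A.1. Auxiliary Results on a Path

**Lemma A.1.** *Repeated ASpS on a path outputs $X\sim P$. Given $X$, positions are corrections independently with probabilities $\pi_t$.*

*Proof of Lemma A.1.* For a draft $y$,

$$\mathbb E[w_{t+1}\mid y_{1:t}]=\sum_a\min\big(q_{t+1}(a),w_tp_{t+1}(a)\big)=w_t-r_t .$$

We claim that, given $y_{1:t}$, some index at least $t$ is flagged with probability $w_t$. This holds for $t=h$. If it holds for $t+1$, then no index after $t$ is flagged with probability $1-w_t+r_t$. Hence $t$ is the last flag with probability $r_t$, and the claim follows for $t$.

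By (1), $q_t(x_t)w_t=w_{t-1}p_t(x_t)(1-\pi_t)$. Therefore

$$Q(x_{1:t})\,w_t=P(x_{1:t})\prod_{s\le t}(1-\pi_s).$$

For $t=h$, this is the probability that the step outputs $x$ without a correction. The probability that it outputs $x_{1:t}$ with a correction at $t$ is

$$Q(x_{1:t-1})\big(w_{t-1}p_t(x_t)-q_t(x_t)\big)_+=P(x_{1:t})\,\pi_t\prod_{s<t}(1-\pi_s).$$

A correction is a record and has $w_t=1$, so the next step continues the same recursion (1). Multiplying over steps, the output is $x$ with correction set $K$ with probability $P(x)\prod_{t\in K}\pi_t\prod_{t\notin K}(1-\pi_t)$. □

**Lemma A.2.** *Let $\varphi(r)=r-\ln(1+r)$.*

*(a) Along a string of positive target probability, starting (1) from $w\in(0,1]$ instead of 1 increases no $\pi_t$, and decreases $\sum_t\pi_t$ by at most $\ln(1/w)$.*

*(b) If a segment $C$ is cut into consecutive segments $C_1,\dots,C_l$, then*

$$R(C)\ge\sum_{i<l}\varphi(R(C_i))+R(C_l).$$

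*Proof of Lemma A.2.* (a) Use primes for the recursion started from 1. Both outputs of (1) are nondecreasing in $w_{t-1}$. Hence $\pi_t\le\pi_t'$ and $\delta_t=\ln(w_t'/w_t)\ge0$.

If $q_t(x_t)=0$, then $\pi_t=\pi_t'=1$ and $\delta_t=0$. Otherwise put $\ell=\ln(w_{t-1}p_t(x_t)/q_t(x_t))$. Then $\ln w_t=\ell-\ell_+$, $\pi_t=1-e^{-\ell_+}$, and $\ell'-\ell=\delta_{t-1}$. It follows that $\pi_t'-\pi_t\le\ell_+'-\ell_+=\delta_{t-1}-\delta_t$. In both cases $\pi'_t-\pi_t\le\delta_{t-1}-\delta_t$, and we sum over $t$.

(b) By induction, it suffices to take $l=2$. Under the target law,

$$\mathbb E\Big[\frac1{w_t}\,\Big|\,\text{past}\Big]\le\sum_a\max\Big(p_t(a),\frac{q_t(a)}{w_{t-1}}\Big)=\frac1{w_{t-1}}+\mathbb E[\pi_t\mid\text{past}].$$

Thus the value $w$ at the end of $C_1$ satisfies $\mathbb E[1/w]\le1+R(C_1)$. By (a) and Jensen's inequality,

$$R(C)\ge R(C_1)+R(C_2)-\ln(1+R(C_1)).\qquad\square$$

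**Lemma A.3** (Record Potential). *Fix a segment and the tokens above it. There is a function $g\ge-1$ of the tokens on the segment such that:*

*(a) $\mathbb E_Qg=0$, and $\mathbb E_Qe^{-\lambda g}\le e^{\lambda^2}$ for all $\lambda\ge0$.*

*(b) Any regrowth inside the segment satisfies $\mathbb E(g(x')-g(x))_+\le1$.*

*(c) There is a coupling of $Y\sim Q$ and $X\sim P$ with $g(X)\ge g(Y)$ almost surely and $\mathbb E[g(X)-g(Y)]=\mathbb E_P\sum_t\pi_t$.*

*Proof of Lemma A.3.* If $t$ is a record of $x$, let $e_t(x_{1:t})$ be the probability that a reference continuation of $x_{1:t}$ has no further record in the segment. Otherwise let $e_t=0$. Put

$$f=\sum_te_t,\qquad g=f-\mathbb E_Qf.$$

Continue any prefix $x_{1:t}$ with the reference kernels. Decomposing according to the last record gives

$$\mathbb E_Q\Big[\sum_{s\ge t}e_s\,\Big|\,x_{1:t}\Big]=Q\big(\text{some }s\ge t\text{ is a record}\mid x_{1:t}\big)\le1,\tag{2}$$

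with equality when $t$ is a record. In particular, $\mathbb E_Qf\le1$ and $g\ge-1$.

(a) Since $f^2\le2\sum_te_t\sum_{s\ge t}e_s$, equation (2) gives $\mathbb E_Qf^2\le2$. As $f\ge0$,

$$\mathbb E_Qe^{-\lambda f}\le1-\lambda\mathbb E_Qf+\lambda^2\le\exp(-\lambda\mathbb E_Qf+\lambda^2).$$

(b) Regrowth at $t$ preserves $e_s$ for $s<t$. It removes nonnegative terms and adds nonnegative terms of total mean at most 1, by (2).

(c) Run repeated ASpS, with first draft $Y$ and final output $X$. Follow the full string formed by the committed prefix and the current draft. Every record of the draft has $w_t=1$, so it is flagged and kept. A correction therefore removes a suffix containing no record. The new suffix begins with a record and continues with a fresh draft. Hence each correction increases $f$ by a nonnegative amount whose conditional mean is exactly 1, by (2). Sum over corrections and apply Lemma A.1. □

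### A.2. Potentials and the Square-Root Bound

*Proof of Theorem 4.6.* Fix an exact decoder and a call with labeling $Z$. Say that a node is *kept* if, after the call, it is committed with its token in $Z$. A *break* is a node that is not kept but whose strict ancestors are all kept.

No break of a call is an ancestor of another. All strict descendants of a break remain uncommitted after the call. Thus a node $u$ lies strictly below at most one break per call, and only in calls before $\tau(u)$. Summing over all calls,

$$\sum_{\text{breaks }v}m(v)\le\sum_u\mu(u)(\tau(u)-1).$$

The next labeling is obtained from $Z$ by regrowing at each break in turn. The token used at a break is its committed token, or a fresh reference token if it is uncommitted. Given the history and the decoder's choices, each regrowth increases $\Phi$ by at most $\gamma m(v)$ in expectation.

The first labeling has law $Q$, and the labelings eventually equal an output with law $P$. Since $\Phi$ is bounded, dominated convergence gives $\mathbb E_P\Phi-\mathbb E_Q\Phi\le\gamma W$. □

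*Proof of Theorem 4.7.* If $\mathcal C$ is empty, take $\Phi=0$. Otherwise let $\mathcal A$ be the set of strict ancestors of the tops of the segments. It is ancestor-closed and, by incomparability, disjoint from the segments. Write $z$ for the tokens on $\mathcal A$. Given $z$, the segments are independent under either model. Let $\mathbb E_z$ denote expectation when they are drawn from the reference kernels. Let $g_C$ be the function from Lemma A.3 for segment $C$ in context $z$.

**Step 1: construction.** Call a node *relevant* if it belongs to $\mathcal A$ or is the top of a segment. Let $n(v)$ be the number of segments in the subtree of a relevant node $v$. A *gate* is a node of $\mathcal A$ with $n(v)>n_0$ and at least two relevant children. Along any upward path, $n$ strictly increases on entering a gate. Put

$$\theta(n)=\sqrt{8n\ln n}+2.$$

At the top $v$ of segment $C$, set $F_v=g_C$. For $v\in\mathcal A$, let $S_v$ be the sum of $F$ over its relevant children. Set $F_v=S_v$ if $v$ is not a gate. At a gate, with $\theta=\theta(n(v))$, set

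$$F_v=\max(S_v,-\theta)-c_v,\qquad c_v=\mathbb E_z(-\theta-S_v)_+ .$$

Let $\Phi=F_{\mathrm{root}}$. Note that $F_v$ depends only on the tokens above $v$ and in its subtree.

**Step 2: lower tails.** We claim that, for every $z$, every relevant $v$ and all $\lambda\ge0$,

$$\mathbb E_zF_v=0,\qquad\mathbb E_ze^{-\lambda F_v}\le e^{\lambda^2n(v)}.\tag{3}$$

At the top of a segment this is Lemma A.3(a). By independence, it passes from the children of $v$ to $S_v$. At a gate, write

$$S_v=\max(S_v,-\theta)+\min(S_v+\theta,0).$$

The second term has mean $-c_v$, so $F_v$ has mean zero. Both terms are nondecreasing functions of $S_v$. Chebyshev's association inequality and Jensen's inequality give

$$\mathbb E_ze^{-\lambda S_v}\ge\mathbb E_z\big[e^{-\lambda\max(S_v,-\theta)}\big]\,e^{\lambda c_v}=\mathbb E_ze^{-\lambda F_v}.$$

This proves (3).

Consequently, a sum of values $F$ from disjoint subtrees containing at most $n$ segments is below $-y$ with probability at most $e^{-y^2/(4n)}$. At a gate with $n(v)=n$,

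$$0\le c_v\le\int_{\sqrt{8n\ln n}}^\infty e^{-y^2/(4n)}dy\le\frac{n^{-3/2}}{\sqrt{2\ln n}}\le\bar c(n):=\tfrac12n^{-3/2}.$$

These bounds satisfy

$$\sum_{n>n_0}\bar c(n)\le n_0^{-1/2}\le\tfrac15.\tag{4}$$

**Step 3: gains.** A regrowth outside $\mathcal A$ and the segments changes no argument of $\Phi$.

A regrowth inside $C$ changes only $g_C$. For fixed $z$, the function $\Phi$ is nondecreasing and 1-Lipschitz in $g_C$. Its gain is therefore at most 1, by Lemma A.3(b).

Now regrow at $v\in\mathcal A$, and put $n=n(v)$. If $n\le n_0$, there is no gate at or below $v$, so $F_v\ge-n$. If $n>n_0$, descending from $v$ through nodes with one relevant child leads to a gate with the same $n$ and the same $F$. Hence $F_v\ge-\theta(n)-\bar c(n)$. Denote the applicable lower bound by $-\beta$. It holds for every labeling.

The new value $F_v'$ has mean zero, by (3) applied to the new context. Therefore

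$$\mathbb E(F_v'-F_v)_+\le\mathbb E(F_v'+\beta)=\beta.$$

Along the path from $v$ to the root, the values $F$ at children off the path are unchanged. At each gate $u$ strictly above $v$, the constant $c_u$ changes by at most $\bar c(n(u))$. It follows that

$$\Phi'-\Phi\le(F_v'-F_v)_++\sum_{\text{gates }u\text{ strictly above }v}\bar c(n(u)).$$

The numbers $n(u)$ in this sum are distinct and exceed both $n$ and $n_0$. By (4), the gain is at most $G(n)$.

**Step 4: the difference of expectations.** By (3), $\mathbb E_Q\Phi=0$. Fix $z$ and apply the coupling of Lemma A.3(c) independently on each segment. This gives values $g_C^Q\le g_C^P$. Put $\Delta_C=g_C^P-g_C^Q$.

Call a gate *open* if $S_v\ge-\theta(n(v))$ when the inputs are $g^Q$. On raising the inputs to $g^P$, an open gate transmits the whole increase of $S_v$. Any other gate transmits a nonnegative amount. Induction up the tree gives

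$$\Phi(z,g^P)-\Phi(z,g^Q)\ge\sum_C\Delta_C\,\mathbf 1\{\text{all gates above }C\text{ are open}\}.\tag{5}$$

Fix $C$. For a gate $v$ above $C$, consider the path from $v$ to the top of $C$. Let $A_v$ be the sum of $F$, evaluated at $g^Q$, over the relevant children hanging off this path. Define

$$E_C=\Big\{A_v\ge-\sqrt{8n(v)\ln n(v)}\ \text{ for all gates }v\text{ above }C\Big\}.$$

This event involves only the other segments, so it is independent of $\Delta_C$. By Step 2, it fails with probability at most $\sum_{n>n_0}n^{-2}\le1/n_0$.

On $E_C$, all gates above $C$ are open. Indeed, suppose the gates $u$ strictly between $v$ and $C$ are open. Then $g_C^Q\ge-1$ and (4) give

$$S_v=g_C^Q+A_v-\sum_uc_u\ge-1-\sqrt{8n(v)\ln n(v)}-\tfrac15>-\theta(n(v)),$$

so $v$ is open as well.

Take expectations in (5). Since $\Phi(z,g^Q)$ has mean zero,

$$\mathbb E_P[\Phi\mid z]\ge\Big(1-\frac1{n_0}\Big)\sum_C\mathbb E[\Delta_C\mid z].$$

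Finally, average over $z$ under $P$. By Lemma A.3(c), the mean of $\Delta_C$ is $R(C)$. □

## B. Heavy-Path ASpS

### B.1. Exactness and Optimality

*Proof of Theorem 5.2.* Order the heavy paths from the top down. The evolution of earlier paths does not depend on the drafts or coins of later ones. Conditional on the full evolution of the earlier paths, the next path starts in a determined call with a determined context. From then on it performs repeated ASpS with fresh randomness. Applying Lemma A.1 to each path in turn gives the stated joint law.

The root is committed in the first call. A child is committed in the same call as its parent if the parent's draft was kept, and in the next call if the parent was corrected. This gives the formulas for $\tau(u)$ and $W_{\mathrm{HP}}$.

The argument applies to any partition into segments. SpS is the partition into single nodes, so the comparison follows from Lemma A.2(a). □

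*Proof of Theorem 5.3.* If a node $v$ and its child both belong to a segment of $\mathcal C_s$, the child has weight greater than $m(v)/2$. Hence each such segment $C$ lies within a heavy path. Lemma A.2(a) gives $\sum_{v\in C}\mathbb E_P\pi_v\le R(C)$. A node $v$ belongs to a segment of $\mathcal C_s$ exactly when $m(v)/2\le s<m(v)$. Therefore

$$W_{\mathrm{HP}}=2\int_0^\infty\sum_{C\in\mathcal C_s}\sum_{v\in C}\mathbb E_P\pi_v\,ds\le U.\tag{6}$$

For the lower bound, apply Theorem 4.7 to $\mathcal C_s$ with $n_0=25$, obtaining $\Phi_s$. Only finitely many families occur, and $\Phi_s=0$ for $s\ge1$. The function $\Phi=\int_0^\infty\Phi_s\,ds$ satisfies

$$\mathbb E_P\Phi-\mathbb E_Q\Phi\ge\tfrac{12}{25}U.$$

Fix a node $v$ with weight $m$. The gain of $\Phi_s$ at $v$ is zero for $s\ge m$, and at most 1 for $m/2\le s<m$. Now let $m/(n+1)\le s<m/n$ with $n\ge2$. The tops of the segments below $v$ are incomparable and each has weight greater than $s$, so there are at most $n$ of them. Since $G$ is nondecreasing for $n_0=25$, the gain is at most $G(n)$.

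Thus $\Phi$ has gain at most $\gamma m(v)$, where

$$\gamma=\frac12+\sum_{n\ge2}\frac{G(n)}{n(n+1)}\le\frac12+\sum_{n=2}^{25}\frac1{n+1}+\frac1{10}+\frac2{26}+\int_{25}^\infty\frac{\sqrt{8\ln y}}{y^{3/2}}\,dy .$$

The finite sum is less than $2.36$. By Jensen's inequality, the integral is at most $\frac25\sqrt{8(\ln25+2)}<2.59$. Hence $\gamma<5.7$, and Theorem 4.6 gives $U\le\frac{25}{12}\cdot5.7\,W^*\le12W^*$. □

*Proof of Theorem 5.4.* **Upper bound.** An internal node with $j$ forks strictly above it has weight $B^{-j}$. These nodes form an incomparable family $\mathcal D_j$ of segments, each contained in a heavy path. As in (6),

$$W_{\mathrm{HP}}\le\sum_jB^{-j}\sum_{C\in\mathcal D_j}R(C).$$

For $B\ge625$, apply Theorem 4.7 to each $\mathcal D_j$ with $n_0=\lceil\sqrt B\rceil$, and put $\Phi=\sum_jB^{-j}\Phi_j$. Leaves have gain zero. A node in a segment of $\mathcal D_i$ lies above at most $B^k$ segments of $\mathcal D_{i+k}$. Its gain is at most $\gamma B^{-i}$, where

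$$\gamma=1+\sum_{k\ge1}B^{-k}\Big(n_0+\sqrt{8kB^k\ln B}+3\Big)=1+O\Big(\sqrt{\frac{\log B}B}\Big).$$

Theorem 4.6 gives $(1-1/n_0)W_{\mathrm{HP}}\le\gamma W^*$, as required.

**Lower bound.** Take a root with $B$ children, each followed by one leaf. Use the alphabet $\{a,b\}$ and context-independent kernels:

- at the root, $q(a)=1$ and $p(a)=1-\varepsilon$;
- at each child, $q(a)=1/2$ and $p(a)=1/2+\varepsilon$;
- at the leaves, $p=q$.

Heavy-Path ASpS corrects the root with probability $\varepsilon$. It also corrects each of the $B-1$ children off the root's heavy path with probability $\varepsilon$. Thus $W_{\mathrm{HP}}\ge\varepsilon(2-1/B)$.

Let $S$ count the tokens $a$ on the children, and put

$$E=\Big\{S\le\tfrac B2-\tfrac13\sqrt{B\ln B}\Big\},\qquad\alpha=Q(E),\qquad\zeta=\mathbb E_Q\big[\tfrac B2-S\mid E\big].$$

Then $\zeta\ge\frac13\sqrt{B\ln B}$. Binomial tails at $x=o(B^{1/6})$ standard deviations are asymptotic to Gaussian tails (Feller, 1968, §VII.6), so $\alpha=B^{-2/9+o(1)}$. Fix $B$ large enough that $4\alpha\zeta>1$, and then take $\varepsilon$ small.

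Our decoder corrects the root to $b$ with probability $\varepsilon/\alpha$ when the draft lies in $E$, and otherwise keeps it. Given that the root is kept, the children's draft has law

$$\widetilde Q=\frac{Q-\varepsilon Q(\cdot\mid E)}{1-\varepsilon}.$$

For $s=0,\dots,B-1$, write $u=Q(S\le s)$ and $\Lambda(u)=\mathbb E_Q[(B/2-S)\mathbf 1\{S\le s\}]$. Expanding in $\varepsilon$,

$$\widetilde Q(S\le s)=u-\varepsilon\big(\min(1,u/\alpha)-u\big)+O(\varepsilon^2),$$

$$P(S\le s)=u-4\varepsilon\Lambda(u)+O(\varepsilon^2).$$

The linear interpolation of $\Lambda$, with $\Lambda(0)=\Lambda(1)=0$, is concave and equals $\alpha\zeta$ at $\alpha$. The function $\min(1,u/\alpha)-u$ vanishes at 0 and 1, equals $1-\alpha$ at $\alpha$, and is linear on either side of $\alpha$. It is therefore strictly below $4\Lambda$ on $(0,1)$. For small $\varepsilon$, it follows that $S$ under $P$ stochastically dominates $S$ under $\widetilde Q$.

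Couple the two counts monotonically, and change the required number of uniformly chosen tokens $b$ to $a$. By exchangeability, the children then have exactly their target law. If the root was corrected, do the same in the next call, starting from $Q$. Commit each leaf's draft as soon as this is allowed. The resulting decoder is exact.

The expected number of changed children is

$$\mathbb E_PS-(1-\varepsilon)\mathbb E_{\widetilde Q}S-\varepsilon\mathbb E_QS=\varepsilon(B-\zeta).$$

Hence $W^*\le\varepsilon(2-\zeta/B)$, and

$$\frac{W_{\mathrm{HP}}}{W^*}\ge\frac{2-1/B}{2-\zeta/B}=1+\Omega\Big(\sqrt{\frac{\log B}{B}}\Big).\qquad\square$$

### B.2. The Price of Branching

*Proof of Theorem 5.5.* Fix $u$ with $\mu(u)>0$. The heavy paths cut $C_u$ into $l(u)$ parts. Each change of heavy path at least halves the weight, and all nodes of $C_u$ have weight at least $\mu(u)$. Thus $l(u)\le1+\log_2(1/\mu(u))$.

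Each part starts at the top of a heavy path. By Theorem 5.2, $\mathbb E\tau(u)-1$ is the sum of the costs of the parts. The inequality $\ln y\le(y-1/y)/2$ for $y\ge1$ gives $\varphi(r)\ge r^2/(2+2r)$, and hence

$$r\le2\varphi(r)+\sqrt{2\varphi(r)}.$$

By Lemma A.2(b) and $\varphi(r)\le r$, the values of $\varphi$ at these costs sum to at most $R(C_u)$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\tau(u)-1\le2R(C_u)+\sqrt{2\,l(u)R(C_u)}.$$

Average over $u\sim\mu$ and apply Cauchy–Schwarz again. □

*Proof of Corollary 5.6.* Encode the two tokens as steps $+1$ and $-1$. Under $P$, they form a random walk with drift $2\varepsilon$. The records of (1) are exactly the strict new maxima of this walk, and each has $\pi_t=4\varepsilon/(1+2\varepsilon)$.

The expected maximum over $h$ steps is at least $2\varepsilon h$. It is also at least that of the symmetric walk, which is $\Omega(\sqrt h)$. By Doob's $L^2$ inequality, it is at most $2\varepsilon h+2\sqrt h$. A segment with $h$ nodes therefore has cost $R_h=\Theta(\varepsilon\sqrt h+\varepsilon^2h)$. Taking $h=D$ gives the last row of the table.

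For $0\le j<k$, generation $j$ has $2^j$ runs of weight $2^{-j}$. Thus $U=kR_b$, and Theorem 5.3 gives the middle row. SpS corrects each token with probability $2\varepsilon$, which gives the first row. □

### B.3. Bounded Depth and Total Number of Calls

*Proof of Theorem 6.1.* Exactness follows as in Theorem 5.2. The draft depth is $d$ because a downward path has at most $d$ consecutive nonterminal nodes. Put

$$W_0=\sum_{v\text{ terminal}}m(v)=\sum_u\mu(u)\Big\lfloor\frac{\mathrm{depth}(u)}{d+1}\Big\rfloor .$$

A decoder with draft depth $d$ advances by at most $d+1$ nodes per call on each branch. If it is exact, its delay $W$ therefore satisfies $W\ge W_0$, as well as $W\ge U/12$ by Theorem 5.3.

Cut each $C\in\mathcal C_s$ after every terminal node. For $r\ge0$,

$$r-2\varphi(r)\le2\ln2-1<0.4 .$$

By Lemma A.2(b), the costs of the parts sum to at most $2R(C)$ plus $0.4$ times the number of terminal nodes in $C$. By Lemma A.2(a), this bounds the expected number of nonterminal corrections in $C$.

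Integrate as in (6), and add the delay $W_0$ caused by terminal nodes. The modified algorithm has delay at most $2U+1.4W_0\le26W$. □

*Proof of Theorem 6.2.* Fix a leaf $u$. As above, the heavy paths cut $C_u$ into at most $1+\log_2M$ parts. Consider one part with $h$ nodes, and condition on its context. Let $L_t$ be the target-to-reference likelihood ratio of its first $t$ tokens, and put $L^*_t=\max_{0\le s\le t}L_s$.

Recursion (1) gives $w_t=L_t/L_t^*$ and $1-\pi_t=L_{t-1}^*/L_t^*$. Hence $\prod_t(1+\pi_t)\le L_h^*$. The Cauchy–Schwarz and Doob $L^2$ inequalities yield

$$\mathbb E_PL_h^*=\mathbb E_Q[L_hL_h^*]\le2\,\mathbb E_QL_h^2\le2(1+\chi)^h.$$

By Theorem 5.2 and successive conditioning on the parts,

$$\mathbb E\,2^{\tau(u)-1}=\mathbb E_P\prod_{v\in C_u}(1+\pi_v)\le2M(1+\chi)^D.$$

Summing over the $M$ leaves and applying Jensen's inequality gives

$$\mathbb E\max_u\tau(u)\le1+\log_2\!\big(2M^2(1+\chi)^D\big).\qquad\square$$
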